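# NEARLY TIGHT RATE BOUNDS FOR MIDPOINT BISECTION IN THE CONICAL ALGORITHM FOR LINEAR PROGRAMS WITH A REVERSE CONVEX CONSTRAINT

Claude

*Autonomous unpublished manuscript*

Muu's conical algorithm minimizes a linear function over a nondegenerate polytope in $R^n$ under one reverse convex constraint. It splits cones at midpoints of longest edges. We let the edge be chosen freely and count the splits needed, on a fixed feasible problem, to bring the lower bound within $\varepsilon$ of the optimum as $\varepsilon\to0$.

For rules that depend only on the initial simplex, the best worst-case exponent of $1/\varepsilon$ is shown to be $n-2$ when $n\ge3$. For arbitrary rules of choosing the edge it is $n-n^{1/2+o(1)}$ as $n\to\infty$. Both statements hold for each of Muu's two bounds. The hard problems have a piecewise linear constraint with generic real coefficients.

## 1. INTRODUCTION

We are concerned with the problem

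$$\text{(R)}\qquad \text{Min } f(x)\quad\text{s.t.}\quad Ax\le b,\quad g(x)\ge0,$$

where $f$ is linear and $g:R^n\to R$ is convex. Throughout, the linear constraints define a nondegenerate polytope $S$, and (R) is feasible, with optimal value $f^*$.

Muu [10] solves (R) by branch and bound over cones, building on Tuy [15] and Thoai and Tuy [13]. He offers two bounds, a cheap one and one requiring a linear program. He proves convergence and notes that efficiency depends on the rules for bounding and bisection, but gives no rate.

We ask how much a better choice of the halved edge can gain. Let $N(\varepsilon)$ be the number of bisections made before every remaining cone has a bound of at least $f^*-\varepsilon$. The following statements hold for each of the two bounds. Constant factors may depend on the problem.

1. Call a rule *blind* if its choices depend only on the simplex that spans the initial cone. The longest-edge rule with a fixed way of breaking ties is blind. For $n\ge3$, a blind rule achieves $N(\varepsilon)=O(\varepsilon^{-(n-2)})$ on every problem, and no blind rule achieves a smaller exponent on every problem (Theorem 2).
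2. For large $n$ there is a problem on which every rule, even one that knows $g$, $f^*$ and $\varepsilon$, has exponent at least $n-2\sqrt{2n\log_2n}-2$ (Theorem 1).
3. For large $n$ there is a rule, using only $A$, $b$ and $f$, whose exponent is at most $n-c_0\sqrt n/(\log n)^5$ for every $g$. Here $c_0>0$ is an absolute constant (Theorem 3).

So knowledge of the data saves $\sqrt n$ in the exponent, up to logarithmic factors, and no more. We do not close the logarithmic gap. The rule in statement 3 has very large constants and is not proposed for computation. Note also that $N(\varepsilon)$ concerns the lower bound only, not the discovery of feasible points.

Finite methods of other kinds exist for (R), see [3], [6]. For longest-edge bisection, Kearfott [4] bounded the decay of diameters, and degenerating branches were found in [1], [5]. Salmerón et al. [12] computed smallest trees over the choices among longest edges. The closest work on choosing the edge from the data is planar. Mirebeau and Cohen [9] showed that greedy bisection gives optimally adapted triangles for smooth strictly convex functions. Mirebeau [8, Section 9.3] showed that along a straight discontinuity it beats the wavelet rate, but misses the rate attainable with more kinds of splits. We know of no earlier estimate of the best exponent over all edge choices in high dimension.

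We use the bisection scheme of Maubach [7] and Traxler [14]. The count in Lemma 2.2 parallels the analysis of riffle shuffles [2]. Theorem 1 is a counting argument of the type introduced by Shannon for circuits. Lemma 4.1 uses Maurey's sampling method [11], and Lemma 4.3 uses coverings of Whitney and Vitali type.

## 2. DESCRIPTION OF THE METHOD

The algorithm starts at a vertex $s^0$ minimizing $f$ over $S$. We may assume $g(s^0)<0$, since otherwise it stops at once. Choose affine coordinates in which $s^0=0$ and the adjacent vertices are the unit vectors $e_1,\dots,e_n$, and normalize $f(0)=0$. Put

$$T=[e_1,\dots,e_n],\qquad d=n-1.$$

Then $S=\{x\ge0:q(x)\le1\}$, where $q=\max_i a_i$ is a maximum of finitely many linear forms. On $T$ we have $q>0$ and $f\ge0$. Let $p$ be the gauge of $\{g\le0\}$, so that $g(x)\ge0$ is equivalent to $p(x)\ge1$.

To *bisect* a simplex is to choose an edge and form two children, by replacing one or the other end of the edge with its midpoint. A *cell* of depth $s$ is a simplex obtained from $T$ by $s$ bisections. We normalize $\operatorname{vol}T=1$, so such a cell has volume $2^{-s}$. An *edge rule* is any way of choosing the edges.

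*Bounds and deletion*

Let $\sigma=[v^1,\dots,v^n]$ be a cell and $C$ the cone it spans. Let $\ell_\sigma$ be the linear form with $\ell_\sigma(v^j)=p(v^j)$ for all $j$. The bounds (2.3) and (2.5) of [10] are

$$\mu_1(\sigma)=\min\{f(v^j)/p(v^j):p(v^j)>0\},$$

$$\mu_2(\sigma)=\min\{f(x):x\in S\cap C,\ \ell_\sigma(x)\ge1\},$$

with $\min\emptyset=\infty$. We have $0\le\mu_1\le\mu_2$. Since $p$ is convex, neither bound decreases from a cell to its children, so inheriting the parent's bound changes nothing.

A cell is deleted if

(i) its bound is at least the value of a known feasible point, or

(ii) $\ell_\sigma<1$ on $S\cap C$, that is, $\mu_2(\sigma)=\infty$.

At each step a remaining cell with the least bound is bisected.

Call a cell *$\varepsilon$-active* if $\mu_1(\sigma)<f^*-\varepsilon$ and (ii) fails. With either bound, every bisection counted by $N(\varepsilon)$ is that of an $\varepsilon$-active cell. If $f^*=0$ there are none, so we assume $f^*>0$.

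Put $w=f^*q-f$, and let $\delta(\sigma)$ be the larger of the oscillations of $f$ and $q$ on $\sigma$.

**Lemma 2.1.** There is $c>0$, depending only on the problem, such that every $\varepsilon$-active cell $\sigma$ has a vertex $v$ with $c\varepsilon\le w(v)\le\delta(\sigma)/c$.

**Proof.** Let $P=S\cap\{f\le f^*\}$. At points of $P$ with $f<f^*$ we have $p<1$. Scaling towards $0$ then gives $p\le1$ on all of $P$. Hence for some $\kappa>0$ the inequality $p\le1-\kappa(f^*-f)$ holds at the vertices of $P$, and by convexity on $P$.

Let $v\in T$. If $w(v)\ge0$, then $v/q(v)\in P$, and so

$$p(v)\le q(v)-\kappa w(v).\tag{2.1}$$

If $w(v)\le0$, then $f^*v/f(v)\in P$, and so $f(v)\ge f^*p(v)$.

An $\varepsilon$-active cell has a vertex $v$ with $0\le f(v)<(f^*-\varepsilon)p(v)$. Thus $w(v)>0$ and $p(v)\le q(v)$, which gives $w(v)>\varepsilon\min_Tq$.

Write $\delta=\delta(\sigma)$ and suppose $w(v)>(f^*+1+1/\kappa)\delta$. Then $w(v')>\delta/\kappa$ at every vertex $v'$, and (2.1) gives $p(v')<q(v')-\delta\le\min_\sigma q$. Hence $\ell_\sigma<q$ on $\sigma$ and (ii) holds, a contradiction. □

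We shall also use the following fact about $r$ linearly independent forms $h_1,\dots,h_r$ on $R^n$:

$$\operatorname{vol}\{x\in T:|h_i(x)|\le\delta\text{ for all }i\}=O(\delta^r).\tag{2.2}$$

It follows by considering the pyramid with apex $0$ over this set.

*Rounds of bisections*

Let a simplex have ordered vertices $v_0,\dots,v_d$. Its *edge vectors* are the $v_i-v_{i-1}$. A *round* consists of $d$ generations of bisections [7], [14].

Start with $l=0$, $r=d$, and bisect $[v_l,v_r]$. In the child that has lost $v_l$, increase $l$ by one. In the other, decrease $r$ by one. Continue until $l=r$. Order the vertices of each resulting simplex by listing the midpoints as they were created, followed by $v_l$.

**Lemma 2.2.** After $t$ rounds, the edge vectors of each of the $2^{dt}$ simplices are a signed permutation of the original ones, multiplied by $2^{-t}$. If $2^{t-1}\ge d^2$, each signed permutation occurs for a fraction at most $e/(2^dd!)$ of the simplices.

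**Proof.** The new vertices are the successive values of $(v_l+v_r)/2$. Each change of $l$ or $r$ moves this point by plus or minus half an edge vector, and each edge vector is used once. This proves the first claim.

For the second, take coordinates in which $v_0=0$ and the edge vectors are the unit vectors. Put $a=2^{t-1}$. The last vertex after $t$ rounds was a vertex after $t-1$ rounds. It is therefore one of the $\binom{a+d}{d}$ points of $a^{-1}Z^d$ in the original simplex. This vertex and the signed permutation determine the simplex. So the fraction is at most

$$\binom{a+d}{d}(2a)^{-d}\le\frac{(1+d/a)^d}{2^dd!}\le\frac e{2^dd!}.\qquad\square$$

## 3. LOWER BOUNDS FOR THE NUMBER OF BISECTIONS

*The problems*

Fix $1\le k\le n-2$. Let $U$ be the set of $k\times n$ matrices $\Phi$ of rank $k$, with entries in $(-\frac14,\frac14)$, whose kernel contains a relative interior point $\bar x$ of $T$. This set is open and nonempty.

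Regard the rows of $\Phi\in U$ as linear forms $\varphi_1,\dots,\varphi_k$, and put $\varphi_0=0$. Define linear forms $a_0,\dots,a_k$ by

$$a_0(e_j)=1-\max_{0\le i\le k}\varphi_i(e_j),\qquad a_i=a_0+\varphi_i.$$

Let $h$ be any form with coefficients in $(-\frac14,\frac14)$ and $h(\bar x)=0$. Put $f=a_0+h$ and consider

$$\text{Min } f(x)\quad\text{s.t.}\quad x\ge0,\quad a_i(x)\le1\ \ (0\le i\le k),\quad f(x)+\max_ia_i(x)-2\ge0.\tag{3.1}$$

Here $s^0=0$ and $q(e_j)=1$, so the initial simplex is $T$ for every $\Phi$. On the orthant, $p=(f+q)/2$. Feasible points satisfy $f\ge2-q\ge1$, and $f=q=1$ at $\bar x/a_0(\bar x)$. Hence $f^*=1$.

At a degenerate vertex of $S$ with $s$ nonzero coordinates, $s+1$ of the forms $a_i$ would agree. An $s\times s$ minor of their differences would then vanish. So $S$ is nondegenerate for almost every $\Phi$.

In this section $|\cdot|$ is the maximum norm and $0<\varepsilon\le\frac14$. Put

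$$Z_\varepsilon=\{x\in T:|\Phi x|\le\varepsilon,\ |h(x)|\le\varepsilon\}.$$

All these forms vanish at $\bar x$. Hence, for some $c>0$, we have $\operatorname{vol}Z_\varepsilon\ge c\varepsilon^{k+1}$, and $\operatorname{vol}Z_\varepsilon\ge c\varepsilon^k$ if $h=0$.

If $N(\varepsilon)$ is finite, the $N(\varepsilon)+1$ cells that are deleted or remaining after $N(\varepsilon)$ bisections cover $T$. We call them *final*. Whichever bound is used, each final cell satisfies $\mu_2\ge1-\varepsilon$.

**Lemma 3.1.** If a cell $\sigma=[v^1,\dots,v^n]$ of depth $s$ satisfies $\mu_2(\sigma)\ge1-\varepsilon$, then

$$\operatorname{vol}(\sigma\cap Z_\varepsilon)\le n!\,2^{-s}\prod_{j=1}^n\min\{1,\ 14\varepsilon/|\Phi v^j|\}.$$

**Proof.** Let $x=\sum\lambda_jv^j\in\sigma\cap Z_\varepsilon$, and put $m=\max\{q(x),f(x)\}$. Then $m\le a_0(x)+\varepsilon\le\frac54$. The point $(1-2\varepsilon)x/m$ lies in $S\cap C$ and has objective value below $1-\varepsilon$. Therefore

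$$\ell_\sigma(x)<m/(1-2\varepsilon)\le a_0(x)+6\varepsilon.$$

Put $m_j=\max_{0\le i\le k}\varphi_i(v^j)$. Since $2\ell_\sigma(x)=2a_0(x)+h(x)+\sum\lambda_jm_j$, we obtain $\sum\lambda_jm_j\le13\varepsilon$. Thus for $0\le i\le k$,

$$\sum_j\lambda_j\big(m_j-\varphi_i(v^j)\big)\le14\varepsilon.$$

All terms are nonnegative. Comparing the terms for $i$ and for $0$ gives $\lambda_j|\Phi v^j|\le14\varepsilon$ for each $j$.

Finally, the part of the standard simplex where $\lambda_j\le c_j$ for all $j$ has relative volume at most $n!\prod c_j$, because the pyramid over it lies in a box with sides $c_j$. □

Put $D_\sigma(\Phi)=\prod_j|\Phi v^j|$. For a cell of depth $s$, the map $\Phi\mapsto(\Phi v^1,\dots,\Phi v^n)$ has Jacobian of modulus $2^{-ks}$, and it keeps all entries in $(-\frac14,\frac14)$. For $0<\theta<k$, the function $|y|^{-\theta}$ is locally integrable on $R^k$. Hence

$$\int_UD_\sigma(\Phi)^{-\theta}\,d\Phi=O(2^{ks}),\tag{3.2}$$

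uniformly in $\sigma$.

**Theorem 1.** For almost every $\Phi\in U$ and every $h$ as above, there is $c>0$ such that on problem (3.1), with any edge rule and either bound,

$$N(\varepsilon)+1\ge c\,\varepsilon^{-\alpha}\quad(0<\varepsilon\le\tfrac14),\qquad\alpha=\frac{nk}{k+2\log_2n}-k-1.$$

For large $n$, the choice $k=\lceil\sqrt{2n\log_2n}\,\rceil$ gives $\alpha\ge n-2\sqrt{2n\log_2n}-2$.

**Proof.** Put $\beta=(2\log_2n)/k$. Choose $\theta<k$ with $\theta(1+\beta)>k+\log_2(n(n-1))$. All edge rules together produce at most $(n(n-1))^s$ cells of depth $s$. By (3.2), the sum

$$\sum_\sigma2^{-\theta(1+\beta)s(\sigma)}D_\sigma(\Phi)^{-\theta}$$

over all cells, where $s(\sigma)$ is the depth, has a finite integral. So for almost every $\Phi$ there is $c'>0$ with $D_\sigma\ge c'2^{-(1+\beta)s(\sigma)}$ for all cells.

Let $\sigma$ be a final cell of depth $s$. Then $\operatorname{vol}(\sigma\cap Z_\varepsilon)$ is at most $2^{-s}$, and by Lemma 3.1 it is also $O(\varepsilon^n2^{\beta s})$. Take the geometric mean of these bounds with weights $\beta/(1+\beta)$ and $1/(1+\beta)$. This gives

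$$\operatorname{vol}(\sigma\cap Z_\varepsilon)=O(\varepsilon^{n/(1+\beta)}).$$

The final cells cover $Z_\varepsilon$, so their number is at least a constant times $\varepsilon^{k+1-n/(1+\beta)}=\varepsilon^{-\alpha}$. The last assertion follows from $n/(1+\beta)\ge n-n\beta$. □

**Theorem 2.** Let $n\ge3$, and let either bound be used.

(a) The blind rule that repeats rounds gives $N(\varepsilon)=O(\varepsilon^{-(n-2)})$ on every problem.

(b) For every blind rule and every $0<\alpha<n-2$, there are a problem and $c>0$ with $N(\varepsilon)\ge c\varepsilon^{-\alpha}$ for all small $\varepsilon$.

**Proof.** (a) A cell $\sigma$ obtained by $t$ rounds has diameter $O(2^{-t})$. Suppose it contains an $\varepsilon$-active cell. By Lemma 2.1, some form $f^*a_i-f$ takes a value between $c\varepsilon$ and $O(2^{-t})$ at a point of $\sigma$. Hence $2^t=O(1/\varepsilon)$, and this nonzero form is $O(2^{-t})$ throughout $\sigma$.

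By (2.2) there are $O(2^{t(d-1)})$ such cells $\sigma$. Each accounts for fewer than $2^d$ bisections in the next round. Summing over $t$ proves (a).

(b) Take $k=1$ and $h=0$. Choose $0<\theta<1$ and $\nu>0$ with $n\theta-(1+\nu)(\alpha+1)>1$. The tree of the rule does not depend on $\Phi$, and it has only $2^s$ cells of depth $s$. By (3.2), for almost every $\Phi$, the sum of $2^{-(2+\nu)s(\sigma)}D_\sigma^{-\theta}$ over this tree is finite.

Since $\min\{1,y\}\le y^\theta$, Lemma 3.1 shows that a final cell covers a volume $O(2^{-s}\varepsilon^{n\theta}D_\sigma^{-\theta})$ of $Z_\varepsilon$. The final cells with $2^s\le\varepsilon^{-(\alpha+1)}$ therefore cover in total

$$O(\varepsilon^{n\theta-(1+\nu)(\alpha+1)})=o(\varepsilon).$$

Each other final cell has volume below $\varepsilon^{\alpha+1}$. As $\operatorname{vol}Z_\varepsilon\ge c\varepsilon$, assertion (b) follows. □

## 4. DESCRIPTION OF A FASTER RULE

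In this section $d$ exceeds a sufficiently large absolute constant, norms are Euclidean, and

$$L=\lceil\log_2d\rceil,\qquad\eta=10^{-9}L^{-2},\qquad1\le k\le\sqrt d.$$

Let $\varphi$ be a linear map of rank at most $k$ from $R^n$ to a Euclidean space. The *links* of a cell with ordered vertices $v_0,\dots,v_d$ are the vectors $\varphi(v_i-v_{i-1})$. A round halves all links and multiplies the number of cells by $2^d$. We want to shorten the links more cheaply.

The saving comes from reordering vertices, which costs nothing. Exchanging two neighbouring vertices changes three consecutive links by

$$(z,u,z')\mapsto(z+u,\ -u,\ z'+u).\tag{4.1}$$

We shall shorten a few links and use them, through (4.1), to cancel most of the others. Rounds bring suitable links next to each other. A last operation removes the few long links that are left.

*Choice of the helping links*

Put $\pi=\eta(1-\eta)^2/L$ and $K=\eta^2\pi d/k$.

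**Lemma 4.1.** Let $z_1,\dots,z_d$ have norm at most 1 and span a space of dimension at most $k$. There are a set $H$ of at most $8\eta d$ indices, no two consecutive, and vectors $u_j=2^{-t_j}z_j$ for $j\in H$, with $t_j\in\{1,\dots,L\}$, having the following property. For any vectors $\xi_i$ of norm at most 1, the numbers

$$W_{ij}=\max\{0,\ |\langle\xi_i,u_j\rangle|-|u_j|^2/\eta\}$$

satisfy

$$\sum_{i\notin H}\sum_{j\in H}W_{ij}\ge K\Big(\sum_{i\notin H}\langle\xi_i,z_i\rangle-8\eta d\Big).$$

**Proof.** Let $\Pi$ be the orthogonal projector onto the column space of the matrix with rows $z_i$. Then $z_i=\sum_j\Pi_{ij}z_j$ and $\sum_{i,j}\Pi_{ij}^2\le k$.

Mark each of $0,\dots,d+1$ independently with probability $\eta$. Give each marked $j$ an independent uniform value $t_j\in\{1,\dots,L\}$. Let $H$ consist of the marked $j\in\{1,\dots,d\}$ whose two neighbours are unmarked. Then $E|H|\le\eta d$. Each event $\{j\in H,\ t_j=t\}$ has probability $\pi$, and two such events are independent when their indices differ by at least 3.

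Call a pair $(i,j)$ *regular* if

$$2^{-t-1}<K|\Pi_{ij}|/\pi\le2^{-t}$$

for some $t=t(i,j)\in\{1,\dots,L\}$. Over the pairs that are too large to be regular, $\sum|\Pi_{ij}|\le2Kk/\pi\le\eta d$. Over those that are too small, $\sum|\Pi_{ij}|\le k/\eta^2\le\eta d$.

Put $c_{ij}=2^{t_j}K\Pi_{ij}/\pi$ if $(i,j)$ is regular, $j\in H$ and $t_j=t(i,j)$. Otherwise put $c_{ij}=0$. Then $|c_{ij}|\le1$. The vector $\hat z_i=K^{-1}\sum_{j\in H}c_{ij}u_j$ has mean $\sum\Pi_{ij}z_j$, the sum being over the regular pairs. Its variance is at most $5\sum_j\Pi_{ij}^2/\pi$. Hence

$$E\sum_i|z_i-\hat z_i|\le2\eta d+\sqrt{5dk/\pi}\le3\eta d.$$

Also

$$E\sum_{i,j}|c_{ij}||u_j|^2\le\sum_{i,j}\pi(2K\Pi_{ij}/\pi)^2\le4K\eta^2d.$$

So some outcome satisfies

$$|H|+\sum_i|z_i-\hat z_i|+\frac1{\eta K}\sum_{i,j}|c_{ij}||u_j|^2\le8\eta d.$$

For this outcome, sum the inequalities $W_{ij}\ge c_{ij}\langle\xi_i,u_j\rangle-|c_{ij}||u_j|^2/\eta$ over $i\notin H$ and $j\in H$. □

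*Meetings of links*

**Lemma 4.2.** Let $\chi$ assign a number in $[0,1]$ to each ordered triple of distinct elements of $\{1,\dots,d\}$ provided with three signs. Let $Q$ be the sum, over all ordered triples, of the mean of $\chi$ over the signs. For a uniformly random signed permutation, let $X$ be the sum of $\chi$ over the triples in positions $(3s-2,3s-1,3s)$, where $1\le s\le m=\lfloor d/36\rfloor$. Then

$$Ee^{-X}\le\exp\big(-Q/(150d^2)\big).$$

**Proof.** Reveal the triples in turn, and let $\chi_s$ be the value of the $s$th. Define $Q_s$ like $Q$, using only the elements left after $s$ triples. Put $\Delta=Q_s-Q_{s+1}$, so that $0\le\Delta\le9d^2$. Given the first $s$ triples,

$$E\chi_{s+1}\ge Q_s/d^3,\qquad E\Delta\le18Q_s/d.$$

The second inequality holds because a fixed remaining triple meets the next one with probability at most $9/(d-3s)$.

Put $\kappa_s=(m-s)/(4d^3)\le1/(144d^2)$. For $x,y\in[0,1]$ we have $e^{-x+y}\le1-x/2+2y$. Thus, conditionally,

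$$E\exp(-\chi_{s+1}+\kappa_{s+1}\Delta)\le1-Q_s/(4d^3)\le\exp\big(-(\kappa_s-\kappa_{s+1})Q_s\big).$$

So $\exp(-\chi_1-\dots-\chi_s-\kappa_sQ_s)$ is a supermartingale. Hence $Ee^{-X}\le e^{-\kappa_0Q}$, and $\kappa_0\ge1/(150d^2)$. □

*Removal of long links*

**Lemma 4.3.** Suppose the links of a cell have total length at most $d/(2600L^2)$. With at most $d$ bisections along each branch, the cell can be divided into cells whose vertices can be ordered so that every link has length at most 43.

**Proof.** We group the vertices into windows, contract each window, and then join consecutive windows by chains of new vertices.

*Windows.* For an interval $J$ of the indices $0,\dots,d$, let $\lambda(J)$ be the total length of the links with both ends in $J$. Call $J$ *heavy* if $\lambda(J)>|J|/(100L)$. A heavy interval has fewer than $d/(26L)$ elements. Define

$$\rho(x)=\max\Big\{100L,\ \max_{J\text{ heavy}}\big(|J|-\tfrac12\operatorname{dist}(x,J)\big)\Big\}.$$

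Cut the indices from left to right into windows, giving $\lceil\rho(x)\rceil$ indices to the window that starts at $x$. Append an incomplete last window to its predecessor. There are at least two windows.

Since $\rho$ is $\frac12$-Lipschitz, appending at most triples a size, and consecutive windows differ in size by a factor of at most 6. The union of two consecutive windows, starting at $x$, has more than $\rho(x)$ elements, so it is not heavy. Thus if $V,V'$ are consecutive windows and $m$ is the smaller of their sizes,

$$\lambda(V\cup V')\le7m/(100L).\tag{4.2}$$

*Contraction.* A window starting at $x$ with $\rho(x)=100L$ has size at most $300L$. By (4.2), the image of its vertices under $\varphi$ has diameter at most 21.

Any other window has size at most $3|J|$ and lies within distance $5|J|$ of $J$, where $J$ is a heavy interval attaining $\rho(x)$. Select disjoint heavy intervals greedily, longest first. Every heavy interval meets a selected one that is at least as long. So each of these windows lies within distance $6|J'|$ of a selected interval $J'$. Their total size is therefore at most

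$$13\sum|J'|\le1300L\sum\lambda(J')\le d/(2L).$$

Apply $L$ rounds to the face spanned by each of these windows. This takes at most $d/2$ bisections along a branch. It replaces the vertices of the window by points of the same face, whose image has diameter at most $2^{-L}d\le1$.

*Chains.* Now every window $V$ has an image of diameter at most 21. Choose a point $c_V$ of this image and give it as a *label* to all vertices of $V$. Label each midpoint created from now on by the mean of the labels of the two ends. The image of a vertex always lies within 21 of its label.

For consecutive windows $V,V'$, take a power of two $R=2^t$ with $7m/(100L)\le R<14m/(100L)$. Then $t\le L$, and $|c_V-c_{V'}|\le R$ by (4.2).

For each $y=1/R,\dots,(R-1)/R$, create a vertex labelled $(1-y)c_V+yc_{V'}$ as follows. Start with an unused vertex of $V$. Read the $t$ binary digits of $y$, least significant first. For each digit, bisect the edge from the current vertex to an unused vertex, taken from $V$ for the digit 0 and from $V'$ for the digit 1. The midpoint belongs to both children and becomes the current vertex.

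This uses at most $2LR<m/3$ vertices for the pair $V,V'$, so every window keeps an unused vertex. All chains together take at most $(d+1)/3\le d/2$ bisections.

All labels lie on the polygonal line through the points $c_V$. They include its corners, and they divide each of its segments into pieces of length at most 1. Order the vertices along this line. Every link then has length at most $21+1+21$. □

*The rule*

**Lemma 4.4.** There are an absolute constant $c_1>0$ and a number $\gamma=\gamma(d,k)$, with $c_1d/(kL^{10})\le\gamma\le d/3$, for which the following holds. Let $\sigma_0$ be a cell with $\operatorname{diam}\varphi(\sigma_0)\le r_0$, where $r_0>0$. There is an infinite bisection tree with root $\sigma_0$ in which, for every $\delta>0$, the number of cells with $\operatorname{diam}\varphi(\sigma)\ge\delta$ is

$$O\big((r_0/\delta)^{d-\gamma}\big).$$

The implied constant depends only on $d$ and $k$. Along every branch the diameters of the cells tend to zero.

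**Proof.** Put

$$\tau=2L+1,\qquad M=\lceil3000d/K\rceil,\qquad\gamma=\eta d/(M\tau).$$

The number $M$ is at most an absolute constant times $kL^7$. This gives the bounds on $\gamma$. It also shows that $\eta d/M$ is large when $d$ is large.

A *shuffle* is a sequence of $\tau$ rounds. We attach to the current cell a *scale* $r$, initially $r_0$, and measure links in units of $r$. A shuffle multiplies the scale by $2^{-\tau}$. In these units it only permutes the links and changes their signs, so we can follow each link through it.

The rule repeats a *phase* of three parts. At the start of a phase, all links have length at most 1.

*Part 1.* Make one shuffle, call the resulting links $z_1,\dots,z_d$, and apply Lemma 4.1. For each $j\in H$, bisect the $j$th edge, then the half of it lying in the child, and so on, $t_j$ times. These edges are pairwise disjoint, and at most $8\eta dL\le d$ bisections are used along a branch.

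For $j\in H$, link $j$ is now $u_j$. For $i\notin H$, link $i$ is $z_i+\zeta_i$, where $\sum|\zeta_i|\le|H|\le8\eta d$.

*Part 2.* Let $\psi(\zeta)=(\eta^2+|\zeta|^2)^{1/2}$. This function is convex, its gradient has norm at most 1, and

$$\psi(\zeta+u)\le\psi(\zeta)+\langle\nabla\psi(\zeta),u\rangle+|u|^2/(2\eta).\tag{4.3}$$

We carry out $M$ stages, maintaining the following invariant. After $m$ stages the links are, up to order and signs,

$$u_j\quad(j\in H),\qquad(1-m/M)z_i+\zeta_i\quad(i\notin H),$$

where

$$\Psi:=\sum_{i\notin H}\psi(\zeta_i)\le9\eta d+16\eta d\,m/M.\tag{4.4}$$

By Part 1 this holds for $m=0$.

A stage begins by raising $m$ by one and adding $z_i/M$ to each $\zeta_i$. This leaves the links unchanged. Let $\xi_i=\nabla\psi(\zeta_i)$ at the new points, and put $B=\sum_{i\notin H}\langle\xi_i,z_i\rangle$. By convexity, $\Psi$ has grown by at most $B/M$. If $B\le16\eta d$, the stage is complete.

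Otherwise we shuffle until the links are arranged so that exchanges (4.1) can lower $\Psi$ by at least $B/M$. We now estimate how often a shuffle fails to achieve this.

Suppose that links $i,j,i'$ are consecutive, with $j\in H$ and $i,i'\notin H$. The exchange adds $\pm u_j$ to $\zeta_i$ and to $\zeta_{i'}$, and only changes the sign of link $j$. For at least a quarter of the sign patterns, both linear terms in (4.3) are nonpositive. For those patterns, $\Psi$ falls by at least $|\langle\xi_i,u_j\rangle|-|u_j|^2/\eta$.

Define $\chi=W_{ij}$ on these signed triples and $\chi=0$ on all others. Making the exchange on each of the disjoint triples of Lemma 4.2 that has $\chi>0$ lowers $\Psi$ by at least $X$. By Lemma 4.1,

$$Q\ge\tfrac14(d-|H|-1)\,K(B-8\eta d)\ge dKB/10.$$

So for a uniform signed permutation, Lemma 4.2 gives $Ee^{-X}\le e^{-2B/M}$. Hence $X<B/M$ has probability at most $e^{-B/M}$. By Lemma 2.2, whatever the arrangement before a shuffle, the fraction of resulting cells with $X<B/M$ is at most

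$$\exp(1-16\eta d/M).\tag{4.5}$$

In these cells we shuffle again. In the others we make the exchanges, which restores (4.4) and completes the stage.

*Part 3.* After $M$ stages the links have total length at most $\Psi+|H|\le33\eta d$. Apply Lemma 4.3 with $2600\cdot33\,\eta L^2$ as the unit of length. All links then have length at most

$$43\cdot2600\cdot33\cdot10^{-9}<1/64.$$

Divide the scale by 64 and begin the next phase.

*Counting the cells.* Give a cell of scale $r$ the weight $r^{d-\gamma}$. A shuffle multiplies total weight by $G=2^{\gamma\tau}=2^{\eta d/M}$. The fraction (4.5) is at most $1/(2G)$. So the cells produced by all the shuffles of one stage have total weight at most $G(1+\frac12+\frac14+\cdots)=2G$ times the weight entering that stage. A whole phase therefore multiplies total weight by at most

$$G\cdot2^d\cdot(2G)^M\cdot2^d\cdot64^{-(d-\gamma)}\le2^{3d-6(d-\gamma)}\le\tfrac12.$$

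Here we used $G(2G)^M=2^{\eta d/M+M+\eta d}\le2^d$.

Call a cell a *checkpoint* if a shuffle, the bisections of Part 1, or Part 3 begins there. By the preceding estimates, the checkpoints of all phases have total weight $O(r_0^{d-\gamma})$.

At a checkpoint of scale $r$, the links have total length at most $2d$ in units of $r$, by (4.4). Its image therefore has diameter at most $2dr$. Hence $O((r_0/\delta)^{d-\gamma})$ checkpoints have an image of diameter at least $\delta$. Every cell of the tree lies at most $d\tau$ generations below a checkpoint, which proves the count.

Finally, every branch contains infinitely many shuffles, and each multiplies the diameter of the cell by at most $d2^{-\tau}\le\frac12$. □

## 5. CONVERGENCE RATE OF THE ALGORITHM

**Theorem 3.** There are absolute constants $c_0>0$ and $n_0$ such that the following holds for $n\ge n_0$. There is an edge rule, depending only on $A$, $b$, $f$ and the starting vertex, which gives

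$$N(\varepsilon)=O\big(\varepsilon^{-(n-c_0\sqrt n/(\log n)^5)}\big)$$

with either bound, for every convex $g$ for which (R) is feasible. Under this rule every infinite nested sequence of cones shrinks to a ray.

**Proof.** Put $k=\lceil\sqrt d/L^5\rceil$, so that $3\le k\le\sqrt d$ for large $n$. For a cell $\sigma$, let $I(\sigma)$ be the set of $i$ such that $a_i=q$ at some point of $\sigma$.

Starting from $T$, apply a round to each cell $\sigma$ for which the differences $a_i-a_j$, $i,j\in I(\sigma)$, span a space of dimension at least $k-1$. As soon as this dimension is smaller, switch to the tree of Lemma 4.4 with root $\sigma$ and

$$\varphi=\big(f,\ (a_i)_{i\in I(\sigma)}\big).$$

This map has rank at most $k$. Neither $g$ nor $\varepsilon$ enters the rule. Diameters tend to zero along every branch, by Lemmas 2.2 and 4.4.

Let $\sigma$ be reached after $t$ of the initial rounds. For $i\in I(\sigma)$, the Lipschitz function $q-a_i$ vanishes somewhere on $\sigma$. So all the differences above are $O(2^{-t})$ on $\sigma$. By (2.2), only $O(2^{t(d-k+1)})$ such cells receive another initial round. The same estimate therefore holds for the number of all cells reached after $t$ initial rounds.

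Suppose the switch occurs at such a cell $\sigma$. We may take $r_0=O(2^{-t})$. On $\sigma$ we have $q=\max_{i\in I(\sigma)}a_i$, so every subcell $\sigma'$ satisfies $\delta(\sigma')\le\operatorname{diam}\varphi(\sigma')$.

By Lemma 2.1, an $\varepsilon$-active cell has $\delta(\sigma')\ge c^2\varepsilon$. So only those $t$ with $2^t=O(1/\varepsilon)$ contribute, and Lemma 4.4 gives

$$N(\varepsilon)\le\sum_{t:\,2^t=O(1/\varepsilon)}O\Big(2^{t(d-k+1)}\big(1+(2^{-t}/\varepsilon)^{d-\gamma}\big)\Big)=O\Big(\varepsilon^{-(d-\min\{k-1,\gamma\})}\log\frac1\varepsilon\Big).$$

Both $k-1$ and $\gamma\ge c_1d/(kL^{10})$ are at least an absolute constant times $\sqrt d/L^5$. Since $d=n-1$, the logarithm is absorbed by the spare factor $1/\varepsilon$. □

To illustrate the lower bound, take $n=100$ and $k=23$. Problem (3.1) then has 24 linear constraints besides $x\ge0$, and it can be solved by 24 linear programs. Yet for almost every $\Phi$, Theorem 1 shows that every edge rule needs more than $\varepsilon^{-39}$ bisections once $\varepsilon$ is small.

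The cause is the use of midpoints. Suppose the point of division may be moved along the edge. For each form $a_i-a_j$ in turn, split any edge whose ends give it strictly opposite signs, at the point where it vanishes. Both children have one vertex fewer off this hyperplane, so the process is finite. In the end $p$ is linear on every cone. Then $\ell_\sigma=p$ there and $\mu_2(\sigma)\ge f^*$, so with this bound the number of splits does not grow as $\varepsilon\to0$.

**Remark.** Paper [10] closes by observing, from a two-dimensional example, that its cheap bound admits no general improvement. Theorems 1–3 give this a quantitative form for midpoint bisection. Replacing $\mu_1$ by $\mu_2$ leaves the best worst-case exponent equal to $n-2$ for blind rules, and of the form $n-n^{1/2+o(1)}$ for arbitrary edge rules.
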